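# The Generalized Distributive Law and the Bethe-Kikuchi Lagrangian: A Proof by Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Aji and McEliece [1], building on work of Yedidia, Freeman, and Weiss, identified the fixed points of the generalized distributive law (GDL) on a junction graph with the stationary points of a Bethe-Kikuchi free energy. We prove their theorem by a single change of variables, after which the stationarity equations of the Lagrangian are the rules of the GDL themselves. For nonnegative kernels and finite Lagrange multipliers (equivalently, positive messages), this gives both directions at once. The same formula shows that a fixed point whose messages have zeros is still stationary, provided its zero beliefs and infinite multipliers are held fixed. An example shows that the opposite direction needs finite multipliers.

## 1. Introduction.

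Our aim is to simplify the proof of the main result of [1] (Theorem 2 there). That result says that the substitution $\lambda=-\ln m$ matches the fixed points of the GDL with the stationary points of the Bethe-Kikuchi (BK) free energy.

The shortest earlier proof we know is the Lagrangian argument of Yedidia, Freeman, and Weiss [12], in the form given in [1]. It starts by differentiating with respect to the beliefs and solving for them. An elimination follows: the formula for a vertex belief is marginalized, the result is equated with the formula for an edge belief, and a message is cancelled from both sides. For the converse, which [1] does not write out, the elimination must be retraced to verify the marginal constraints.

We shall see that the elimination can be dropped (Theorem 1, Section 4). The idea is to use as a coordinate the *ratio* of each belief to the value that the GDL would assign to it. The Lagrangian is then affine in each message, and when the ratios equal 1, the coefficient of a message is the error in the update rule for the opposite message. No belief is marginalized, no message is cancelled, and the marginal constraints never have to be checked. The earlier proof is already short, so the saving in length is modest. But the cancellation is the step that fails when a message has a zero, and without it the same calculation covers such fixed points too. It also proves Theorem 4 of [1], which is stated there without proof.

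Several ingredients are known. The identification of messages with multipliers is from [12]. Absorbing the multipliers into the kernels is the reparameterization idea of [10]. It is well known that the fixed points are the stationary points of a different function, a signed sum of logarithms of local normalizing constants; see [6, Chapter 14], [11], and [9, Section III]. Our derivative with respect to a message is essentially that calculation. Functions of this kind have been related to the free energy by duality and saddle-point arguments [2, 3, 7], and these are the closest relatives of our proof. The observation that determines the constant in the update rule appears in [5, Section 2]. What we have not found elsewhere is the use of the ratios as coordinates in the full Lagrangian.

Sections 2 and 3 contain the definitions, and Section 4 contains the proof. Section 5 treats messages with zeros. Section 6 is a supplement, not needed for the theorem of [1]. It shows that when the kernels are positive, the correspondence remains one-to-one, up to the scaling of messages, after the multipliers are forgotten.

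## 2. Junction Graphs and the GDL.

Let $\mathcal G=(V,E,L)$ be a finite undirected graph. We call each vertex and each edge a *site*, and put $\epsilon_r=1$ if $r\in V$ and $\epsilon_r=-1$ if $r\in E$. Each site $r$ has a label $L(r)\subseteq\{1,\dots,n\}$, and $L(e)\subseteq L(u)\cap L(v)$ whenever $e=\{u,v\}$. The graph is a *junction graph* if, for each $k$, the sites whose labels contain $k$ form a tree $\mathcal G_k$. (This last condition will be used only in Section 6.)

Fix a finite alphabet $A$. The *states* of $r$ are the elements of $A^{L(r)}$. For functions on these states we write $\langle f,g\rangle=\sum_x f(x)g(x)$. A function of the state of an edge is also regarded as a function of the state of either endpoint. If $f$ is a function at $v$ and $e$ is an edge at $v$, then $f^{\downarrow e}$ denotes the sum of $f$ over the coordinates in $L(v)\setminus L(e)$.

Each vertex $v$ carries a *kernel* $\alpha_v\ge 0$ on $A^{L(v)}$. Each edge $e=\{u,v\}$ carries two *messages* $m_{u,v},m_{v,u}\ge0$ on $A^{L(e)}$. With $N(v)$ the set of neighbors of $v$, define

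$$w_v=\alpha_v\prod_{u\in N(v)}m_{u,v},\qquad w_e=m_{u,v}\,m_{v,u},\qquad Z_r=\langle w_r,1\rangle .$$

The GDL replaces the message $m_{v,u}$ from $v$ to $u$ by a constant multiple of

$$T_{v,u}=\Big(\alpha_v\prod_{u'\in N(v)\setminus u}m_{u',v}\Big)^{\downarrow e}.$$

Accordingly, a family of beliefs $b=\{b_r\}$ and messages $m$ is a *fixed point* if every $Z_r$ is positive and

$$b_r=w_r/Z_r,\qquad m_{v,u}\propto T_{v,u} \tag{2.1}$$

for all sites $r$ and all ordered pairs $(v,u)$ of neighbors. The positive constant of proportionality may depend on $(v,u)$.

By the distributive law, for $e=\{u,v\}$,

$$Z_v=\langle m_{u,v},T_{v,u}\rangle,\qquad Z_e=\langle m_{u,v},m_{v,u}\rangle. \tag{2.2}$$

The message $m_{u,v}$ occurs neither in $T_{v,u}$ nor in any other $Z_r$.

## 3. The Bethe-Kikuchi Free Energy and Its Lagrangian.

The *energy* at $v$ is $E_v=-\ln\alpha_v$. A state with $\alpha_v(x)=0$ has infinite energy. As in [8], we give it belief zero and omit it from all sums and from the list of variables. For beliefs that are positive on the remaining states, the *BK free energy* is

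$$\widetilde F_{BK}(b)=\sum_{v}\langle b_v,E_v\rangle+\sum_r\epsilon_r\langle b_r,\ln b_r\rangle .$$

It is considered subject to the constraints

$$b_v^{\downarrow e}=b_e\quad(v\in e),\qquad \langle b_r,1\rangle=1. \tag{3.1}$$

The Lagrangian, with real multipliers $\lambda_{v,u}(y)$ and $\mu_r$, is

$$\mathcal L=\widetilde F_{BK}(b)+\sum_{(v,u)}\big\langle\lambda_{v,u},\,b_v^{\downarrow e}-b_e\big\rangle+\sum_r\mu_r\big(\langle b_r,1\rangle-1\big), \tag{3.2}$$

where $(v,u)$ runs over the ordered pairs of neighbors and $e=\{u,v\}$. (The order of the subscripts of $\lambda$ is that of [1, (5.12) and (5.15)].) As in [1], we call $(b,\lambda)$ a *stationary point* of the BK free energy if, for some $\mu$, all the partial derivatives of $\mathcal L$ vanish at $(b,\lambda,\mu)$.

## 4. A Change of Variables.

Introduce positive messages $m$, positive numbers $K_r$, and positive functions $\rho_r$ by the equations

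$$\lambda_{v,u}=-\ln m_{u,v},\qquad \mu_r=-\epsilon_r(1+\ln K_r),\qquad b_r=K_r\,w_r\,\rho_r. \tag{4.1}$$

These can be solved smoothly for $m$, $K$, and $\rho$, in that order. They are therefore a change of coordinates, and do not affect which points are stationary.

In (3.2), the energies and the $\lambda$'s multiply $b_v$ by $E_v+\sum_{u\in N(v)}\lambda_{v,u}=-\ln w_v$, and they multiply $b_e$ by $-\lambda_{u,v}-\lambda_{v,u}=\ln w_e$. So the site $r$ contributes $\epsilon_r\langle b_r,\ln(b_r/w_r)\rangle+\mu_r(\langle b_r,1\rangle-1)$, and

$$\boxed{\ \mathcal L=\sum_r\epsilon_r\Big(1+\ln K_r+K_r\big\langle w_r,\ \rho_r\ln\rho_r-\rho_r\big\rangle\Big).\ } \tag{4.2}$$

The derivative of $t\ln t-t$ is $\ln t$, so the derivatives with respect to $\rho$ vanish exactly when

$$\rho\equiv1,\quad\text{that is,}\quad b_r=K_rw_r. \tag{4.3}$$

When $\rho\equiv1$ we have $\mathcal L=\sum_r\epsilon_r(1+\ln K_r-K_rZ_r)$. By (2.2), the derivatives with respect to $K_r$ and $m_{u,v}$ then vanish exactly when

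$$K_rZ_r=1,\qquad K_e\,m_{v,u}=K_v\,T_{v,u}. \tag{4.4}$$

Given the first equation at every site, both sides of the second have inner product 1 with $m_{u,v}$, again by (2.2). They are therefore equal if and only if they are proportional. Thus (4.3) and (4.4) hold for some $K$ if and only if (2.1) holds. This establishes the theorem of Aji and McEliece in both directions.

**Theorem 1.** *Let the kernels be nonnegative, with $E_v=-\ln\alpha_v$ and with the states of infinite energy omitted. Let real multipliers and positive messages be related by $\lambda_{v,u}=-\ln m_{u,v}$. Then $(b,\lambda)$ is a stationary point of the BK free energy if and only if $(b,m)$ is a fixed point of the GDL.*

At a stationary point the constraints (3.1) hold, since they express the vanishing of the derivatives in $\lambda$ and $\mu$. Hence $\widetilde F_{BK}=\mathcal L$ there, and (4.2) gives the following, which is Theorem 4 of [1].

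**Corollary.** *At a stationary point as in Theorem 1,*

$$\widetilde F_{BK}(b)=\sum_r\epsilon_r\ln K_r=-\ln\frac{\prod_vZ_v}{\prod_eZ_e}.$$

## 5. Messages with Zeros.

If a message has a zero, the corresponding multiplier is infinite, and (3.2) cannot be differentiated in all of its variables. This difficulty is familiar from the study of hard constraints [4, 8, 12]. However, the right side of (4.2), which we denote by $\Lambda(\rho,K,m)$, is a polynomial in the messages, and so it remains smooth where they vanish.

**Theorem 2.** *Let the kernels and the messages be nonnegative.*

*(a) The pair $(b,m)$ is a fixed point of the GDL if and only if there are positive numbers $K_r$ such that $b_r=K_rw_r$ and $(1,K,m)$ is a stationary point of $\Lambda$.*

*(b) If $(b,m)$ is a fixed point and $\lambda_{v,u}=-\ln m_{u,v}$, then for some $\mu$ the Lagrangian (3.2) is stationary at $(b,\lambda,\mu)$ as a function of the nonzero beliefs and the finite multipliers. Here the zero beliefs and infinite multipliers are held fixed, and $0\ln0=0\cdot\infty=0$.*

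**Proof:** At $\rho\equiv1$ the derivatives of $\Lambda$ with respect to $\rho$ vanish. Neither the derivation of (4.4) nor its comparison with (2.1) used the positivity of $m$. This proves (a).

For (b), hold fixed the zero entries of $m$, and also those $\rho_r(x)$ for which $w_r(x)=0$. Then (4.1) is a change of coordinates between the remaining variables on the one hand, and the nonzero beliefs and finite multipliers on the other. If $\lambda_{v,u}(y)=\infty$, then $b_v^{\downarrow e}(y)$ and $b_e(y)$ both contain the factor $m_{u,v}(y)=0$, so that term of (3.2) is identically zero. The derivation of (4.2) therefore applies, with the sums restricted to the states where $w_r>0$. By (a), the derivatives in the remaining variables vanish. ▪

Part (b) cannot be reversed. Take $A=\{0,1\}$ and two vertices joined by an edge, with all labels equal to $\{1\}$ and both kernels identically 1. Let every message and every belief be $(1,0)$. With $K_r=1$, equations (4.3) and (4.4) hold, except for the message equations at the state $1$, and those belong to variables that are held fixed. So this point is stationary in the sense of (b). It is not a fixed point, since $T_{v,u}=(1,1)$.

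Thus the passage from fixed points to stationary points in [1] holds for all fixed points, in the sense of (b). The passage in the other direction must be read with finite multipliers, as in Theorem 1.

## 6. Forgetting the Multipliers.

We close with a form of the correspondence in which no multipliers appear. For factor graphs, the uniqueness of the messages up to scaling is proved in [5, Section 3].

**Theorem 3.** *Let $\mathcal G$ be a junction graph with positive kernels, and identify fixed points that differ only by positive rescalings of individual messages. Then $(b,m)\mapsto b$ is a bijection from the fixed points of the GDL onto the stationary points of the restriction of $\widetilde F_{BK}$ to the positive beliefs satisfying (3.1).*

**Proof:** We first show that the messages of a fixed point are positive. Say that a message *breaks at $k$* if it is positive at one state and zero at another that differs from it only in coordinate $k$. Since $Z_e>0$, no message is identically zero, so a message with a zero breaks at some $k$.

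Suppose $m_{v,u}$ breaks at $k$, with $m_{v,u}(y)>0=m_{v,u}(y')$. Choose a state $x$ of $v$ that contributes a positive term to $T_{v,u}(y)$. Changing $x_k$ to $y'_k$ gives a term of $T_{v,u}(y')$, which must be zero. Since $\alpha_v>0$, some $m_{u',v}$ with $u'\ne u$ breaks at $k$. Repeating this step produces an infinite walk without backtracking in the finite tree $\mathcal G_k$, which is impossible.

Next, the constraints (3.1) are affine, and $(\ker C)^\perp=\operatorname{im}C^{\mathsf T}$ for every real matrix $C$. Hence a positive $b$ satisfying (3.1) is stationary for the restricted function if and only if $(b,\lambda)$ is stationary in the sense of Section 3 for some $\lambda$. By Theorem 1, our map is well defined and onto.

Finally, let two fixed points with messages $m$ and $m'$ have the same beliefs, and put $g_{u,v}=\ln(m'_{u,v}/m_{u,v})$. By (2.1), the functions

$$g_{u,v}+g_{v,u}\qquad\text{and}\qquad\sum_{u\in N(v)}g_{u,v}$$

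are constant. Fix $k$. By the first of these facts, $g_{u,v}$ depends on $x_k$ if and only if $g_{v,u}$ does. The edges on which this happens form a subforest of $\mathcal G_k$. At a leaf $v$ of that forest, exactly one term of the second sum would depend on $x_k$, and the sum would not be constant. The forest is therefore empty. Since $k$ was arbitrary, every $g_{u,v}$ is constant. ▪
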